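# The Optimal Convex Surrogate for General Multiclass Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher consistency does not say which surrogate loss to use when the features cannot express the Bayes predictor. We show that this question has an exact answer for every finite loss matrix. Giving each extreme point in the adversarial surrogate of Fathony et al. (2018) its own potentials produces a consistent polyhedral loss. After an affine change of variables, this loss lies below every convex upper bound on the target loss, of any dimension. Its optimal value is the exact minimax risk of convex risk minimization, including adaptive multi-stage methods. Under a bipartite planted clique conjecture, the same value is the exact threshold for all polynomial-time learners in an $\ell_1$-bounded model with less than quadratic sample overhead.

We also determine the price of optimality. For the zero-one loss on $k$ classes, exactly $(k-2)2^{k-1}+1$ scores are necessary and sufficient. When the number of scores lies between the orders $k^r$ and $k^{r+1}$, the best approximation ratio tends to $r/(r-1)$. The same ratio governs arbitrary learners that have this many examples per feature.

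## 1. Introduction

In general multiclass classification, a predictor is charged according to a loss matrix. Minimizing this loss directly is usually intractable, so one fits linear scores by minimizing a convex surrogate. The standard requirement on the surrogate is Fisher consistency, which guarantees optimal predictions when the scores range over all measurable functions.

Consistency says little about a fixed feature space. The consistent multiclass hinge loss of Lee et al. (2004), for example, performs poorly with low-dimensional features (Doğan et al., 2016). This led Fathony et al. (2018) to look for surrogates that align better with the target loss. They derived one from a game against a moment-matching adversary, and computed it by enumerating the extreme points of the game. They proved consistency and gave experimental evidence of good performance with linear features. It remained open whether a best-aligned surrogate exists, and what it would guarantee about the actual loss.

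We show that one exists, and that it is built from the same extreme points. The adversarial surrogate evaluates all of them on one shared potential vector. We give each its own potentials, and let it act only on the labels in its support. We call the result the *untied adversarial loss* (UAL). For binary classification it is the hinge loss.

### 1.1 Contributions of the Paper

Let $C(P)$ be the infimum of the UAL risk over affine scores, under a data distribution $P$. We prove the following.

1. **UAL is the tightest convex bound.** Every convex upper bound on the loss lies above an affine reparametrization of UAL (Theorem 4). UAL is the dual of an adversarial game (Theorem 5) and is Fisher consistent (Theorem 6).
2. **UAL is minimax optimal among convex methods.** Its actual risk is at most $C(P)$ on every feature space that contains the features of $P$. On one such space, every convex method has risk at least $C(P)$ (Theorem 7).
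3. **UAL is optimal among efficient learners.** Suppose that the features of $P$ are hidden linear combinations, of $\ell_1$ norm $B$, of the observed features. Then UAL approaches $C(P)$ with about $B^2$ examples. Under a planted clique conjecture, no polynomial-time learner improves on $C(P)$ with $B^{4-\delta}$ examples (Theorem 9).
4. **UAL is unique and cannot be compressed.** For every loss matrix, we find the exact number of scores that a minimax optimal method needs (Theorem 12).
5. **The cost of approximation.** We determine the trade-off between accuracy and both dimension and sample size for the zero-one loss (Theorem 15). For general $k\times k$ losses, the worst-case cost of additive accuracy $\varepsilon$ is $\exp\Theta(\varepsilon^{-2}\log^2k)$ (Theorem 16).

Only the lower bound in item 3 uses a complexity assumption. Optimality of the actual risk is meant in the minimax sense: on a particular distribution, another method may do better than its guarantee.

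### 1.2 Paper Organization

Section 2 gives definitions and reviews related work. Section 3 introduces the game and the loss. Section 4 proves the theoretical guarantees. Section 5 studies approximation when there are many classes, and Section 6 concludes.

## 2. Preliminaries and Related Works

### 2.1 General Multiclass Classification

Let $P$ be the law of $(X,Y)\in\mathbb R^m\times[k]$, where $X$ is the feature vector and $\mathbb E\|X\|<\infty$. The matrix $L\in\mathbb R_+^{l\times k}$ gives the loss $L_{iy}$ of prediction $i$ on label $y$. A predictor $h:\mathbb R^m\to\Delta_l$ outputs a distribution over predictions, and its risk is
$$R_P(h)=\mathbb E\,(L^\top h(X))_Y .$$
The Bayes risk is $R^*(P)=\inf_hR_P(h)$. For a label distribution $q\in\Delta_k$, put $H(q)=\min_i(Lq)_i$.

Let $V$ be the finite set of $q$ for which $(q,H(q))$ is an extreme point of the polyhedron
$$\{(q,v):q\in\Delta_k,\ v\le H(q)\}.$$
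It contains every point mass $e_y$. The adversarial surrogate of Fathony et al. (2018) is
$$\mathrm{AL}(f,y)=\max_{q\in V}\ \big[H(q)+f^\top q-f_y\big],\qquad f\in\mathbb R^k .$$

### 2.2 Convex Bounds and Convex Methods

A *convex surrogate of dimension $d$* is a function $S:\mathbb R^d\times[k]\to[0,\infty)$ that is convex in its first argument. Its value on $P$ is
$$\mathrm{val}_P(S)=\inf_{A:\mathbb R^m\to\mathbb R^d\text{ affine}}\mathbb E\,S(AX,Y).$$

We call $S$ a *convex bound* if for every $u$ there is $p\in\Delta_l$ with $L^\top p\le S(u,\cdot)$ coordinatewise. The *canonical decoder* maps $u$ to the feasible $p$ of least Euclidean norm. Its risk never exceeds the surrogate risk. By the minimax theorem,
$$\min_p\max_y\,(L^\top p-z)_y=\max_q\,[H(q)-q^\top z],$$
and the last maximum is attained in $V$. Hence the following three conditions are equivalent:
$$S\text{ is a convex bound}\iff \sum_yq_yS(u,y)\ge H(q)\ \ \forall u,\ \forall q\in\Delta_k\iff\text{the same holds for }q\in V. \tag{1}$$
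AL is a convex bound. For the zero-one loss, so are the usual multiclass hinge losses and softmax cross-entropy.

Our lower bounds are not restricted to convex bounds. A *convex method* is any convex surrogate $S$ together with any measurable decoder $\mathrm{dec}:\mathbb R^d\to\Delta_l$. Its risk is
$$\mathrm{Risk}_P(S)=\sup\ \limsup_{j\to\infty}R_P(\mathrm{dec}\circ A_j),$$
where the supremum is over sequences of affine maps with $\mathbb E\,S(A_jX,Y)\to\mathrm{val}_P(S)$. As in the definition of consistency, a guarantee must hold however the surrogate risk is minimized. A convex bound with its canonical decoder has $\mathrm{Risk}_P(S)\le\mathrm{val}_P(S)$.

### 2.3 Related Works

**Consistent surrogates.** Losses of the same form as AL appear in Farnia and Tse (2016), Duchi et al. (2018) and Finocchiaro et al. (2024). The restricted max-margin loss of Nowak-Vila et al. (2022) also limits the adversary according to the true label, but it keeps a single potential vector. Consistency alone never requires more than $k-1$ scores (Ramaswamy and Agarwal, 2016). Criteria like (1), which compare losses through their entropies, are known; see Gopalan et al. (2026).

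**Optimal surrogates.** Reid and Williamson (2010) conjectured that no convex proper binary loss is best for all problems, and suggested looking for a minimax notion. The closest result to ours is due to Ben-David et al. (2012). They show that the binary hinge loss has the best worst-case guarantee in terms of margin error among convex losses, up to a factor of two. Long and Servedio (2011) prove a related lower bound, and Daniely (2016) gives conditional hardness of approximation for arbitrary efficient learners of halfspaces. Our benchmark is a function of the whole distribution, and we obtain exact thresholds for every loss matrix. Daniely et al. (2012) compare the expressive power of multiclass architectures, including the all-pairs architecture.

**Omniprediction.** Gopalan et al. (2022) use Jensen's inequality on groups within which features and labels are uncorrelated. The easy direction of Theorem 5 is the same argument. Rivkin et al. (2026) determine how the sample complexity of Lipschitz omniprediction depends on the accuracy, for fixed $k$. Bateni et al. (2026) show that $k-1$ scores suffice to compete with matching losses. We instead fix one discrete target and compete with all of its convex bounds.

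**Techniques.** Lemma 3 is a form of the sandwich theorem of convex analysis. For two classes, our game reduces to the reduced-convex-hull description of the SVM dual (Bennett and Bredensteiner, 2000). Programs indexed by subsets of labels also arise in robustness to input perturbations (García Trillos et al., 2023). The reduction in Section 4.3 uses the rejection kernels and finite-field rotations of Brennan and Bresler (2020), and the resampling argument of Daniely et al. (2014).

## 3. Untied Adversarial Prediction Formulation

The adversary of Fathony et al. (2018) matches feature moments over the whole population. Our adversary divides the population into groups, and must match the class means within each group.

**Definition 1.** A *balanced grouping* of $P$ is a finite-valued random variable $J$, jointly distributed with $(X,Y)$, such that
$$\mathbb E[X\mid J,Y]=\mathbb E[X\mid J].$$
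The variable $J$ may depend on $X$, on $Y$ and on extra randomness. Let $q^j$ be the law of $Y$ given $J=j$. A predictor who sees only $J$ has optimal risk $\mathbb E\,H(q^J)$. The *value of the game* is
$$C(P)=\sup_{J\text{ balanced}}\mathbb E\,H(q^J).$$

**Definition 2.** For finite $Q\subset\Delta_k$, let
$$\mathcal W_Q=\Big\{(w_{q,y})_{q\in Q,\ y\in\operatorname{supp}q}\ :\ \sum_yq_yw_{q,y}=0\ \text{ for all }q\in Q\Big\}.$$
If $Q$ contains all point masses, define the convex surrogate
$$U_Q(w,y)=\max_{q\in Q:\ q_y>0}\ \big[H(q)+w_{q,y}\big],\qquad w\in\mathcal W_Q .$$
The *untied adversarial loss* is $\mathrm{UAL}=U_V$. Its dimension is
$$D(L)=\sum_{q\in V}\big(|\operatorname{supp}q|-1\big).$$

The term $q=e_y$ shows that $U_Q\ge0$. One recovers AL from UAL by tying $w_{q,y}=f^\top q-f_y$ and dropping the restriction $q_y>0$.

**Lemma 3.** *Let $S$ be a convex surrogate, let $q\in\Delta_k$, and put $\sigma_q=\inf_u\sum_yq_yS(u,y)$. There are affine functions $a_{q,y}(u)=g_{q,y}^\top u+b_{q,y}$, for $y\in\operatorname{supp}q$, such that*
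$$a_{q,y}\le S(\cdot,y)\qquad\text{and}\qquad\sum_yq_ya_{q,y}\equiv\sigma_q .$$

**Proof.** For $z=(z_y)_{y\in\operatorname{supp}q}$, put $\Phi(z)=\inf_u\sum_yq_yS(u+z_y,y)$. This function is finite and convex, so it has a subgradient at $0$, which we write as $(q_yg_{q,y})_y$. Adding the same vector to every $z_y$ does not change $\Phi$. Therefore $\sum_yq_yg_{q,y}=0$.

The subgradient inequality, with $u=0$ in the infimum, gives
$$\sum_yq_y\big[S(z_y,y)-g_{q,y}^\top z_y\big]\ge\sigma_q\qquad\text{for all }z.$$
So the numbers $b_{q,y}=\inf_u[S(u,y)-g_{q,y}^\top u]$ are finite and satisfy $\sum_yq_yb_{q,y}\ge\sigma_q$. Decrease them until equality holds. ∎

**Theorem 4.** *UAL is a convex bound. For every convex bound $S$, of any dimension, there is an affine map $A$ such that*
$$\mathrm{UAL}(Au,y)\le S(u,y)\qquad\text{for all }u,y .$$
*The second statement also holds for every $U_Q$.*

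**Proof.** For $q\in V$ we have
$$\sum_yq_y\mathrm{UAL}(w,y)\ge\sum_yq_y[H(q)+w_{q,y}]=H(q),$$
so UAL is a convex bound by (1).

Given $S$, define $(Au)_{q,y}=a_{q,y}(u)-\sigma_q$. By Lemma 3, $Au\in\mathcal W_Q$. By (1), $\sigma_q\ge H(q)$. Hence
$$H(q)+(Au)_{q,y}\le a_{q,y}(u)\le S(u,y).$$
Now maximize over $q$. ∎

The map $A$ is affine and does not depend on the data. So any affine scores for $S$ translate into affine scores for UAL, on the same features, whose loss is no larger on any example.

**Theorem 5.** *For every $P$,*
$$C(P)=\mathrm{val}_P(\mathrm{UAL})=\min_{S\text{ a convex bound}}\mathrm{val}_P(S),$$
*and some balanced grouping attains $C(P)$. Moreover, $\mathrm{val}_P(U_Q)\le C(P)$ for every $Q$.*

**Proof.** Let $J$ be balanced, $S$ a convex bound, and $A$ affine. Jensen's inequality conditional on $(J,Y)$, followed by (1), gives
$$\mathbb E\,S(AX,Y)\ge\mathbb E\,S\big(A\,\mathbb E[X\mid J],Y\big)\ge\mathbb E\,H(q^J).$$
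Thus $C(P)\le\mathrm{val}_P(S)$. In view of Theorem 4, it remains to find a balanced grouping of value $\mathrm{val}_P(\mathrm{UAL})$.

Consider measurable kernels $\pi$ that assign to $(x,y)$ a distribution on $\{q\in V:q_y>0\}$. Each kernel defines
$$t_{q,y}=\mathbb E[\pi_q(X,Y)\mathbf 1_{Y=y}],\qquad \mu_{q,y}=\mathbb E[\pi_q(X,Y)\mathbf 1_{Y=y}X].$$
The kernels form a convex, weak* compact subset of $L^\infty(P)^V$, and $X$ is integrable. So the attainable pairs $(t,\mu)$ form a compact convex set $\mathcal K$.

An affine map into $\mathcal W_V$ has the form $(Ax)_{q,y}=\beta_{q,y}+\theta_{q,y}^\top x$, where $\sum_yq_y(\beta_{q,y},\theta_{q,y})=0$ for each $q$. By the definition of UAL,
$$\mathbb E\,\mathrm{UAL}(AX,Y)=\max_{(t,\mu)\in\mathcal K}\ \sum_{q,y}\big[t_{q,y}H(q)+t_{q,y}\beta_{q,y}+\theta_{q,y}^\top\mu_{q,y}\big].$$
Sion's minimax theorem lets us exchange $\inf_A$ with the maximum. The outer maximum is still attained, by upper semicontinuity.

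The inner infimum is $-\infty$ unless $(t_{q,y},\mu_{q,y})=q_y(t_q,\mu_q)$ for some $(t_q,\mu_q)$. In that case it equals $\sum_qt_qH(q)$. Draw $J$ from a maximizing kernel. Then $\Pr[J=q]=t_q$. Whenever $t_q>0$, the law of $Y$ given $J=q$ is $q$, and $\mathbb E[X\mid J=q,Y=y]=\mu_q/t_q$. So $J$ is balanced and has the required value. ∎

### 3.1 Multiclass Zero-One Classification

Fathony et al. (2018) show that, for the zero-one loss, every member of $V$ is uniform on a nonempty set $T\subseteq[k]$. Conversely, each such distribution is determined by its active constraints, and so belongs to $V$. Therefore
$$\mathrm{UAL}^{0\text{-}1}(w,y)=\max_{T\ni y}\Big[1-\frac1{|T|}+w_{T,y}\Big],\qquad\sum_{y\in T}w_{T,y}=0,$$
and $D(L)=(k-2)2^{k-1}+1$. For $k=2$ this is the hinge loss $\max\{0,\frac12\pm w\}$.

### 3.2 Ordinal Classification and Classification with Abstention

For the absolute loss, the squared loss, and abstention at cost $\alpha\le\frac12$, Fathony et al. (2018) show that every member of $V$ has at most two labels in its support. The members with two labels are the breakpoints of $H$ along the edges of the simplex. Counting them gives the following dimensions.

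| Loss | Breakpoints on the edge $\{i,j\}$ | $D(L)$ |
|---|---|---|
| absolute | $1$ | $\binom k2$ |
| squared | $\lvert i-j\rvert$ | $\binom{k+1}3$ |
| abstention, $0<\alpha<\frac12$ | $2$ | $k(k-1)$ |
| abstention, $\alpha=\frac12$ | $1$ | $\binom k2$ |

In these cases, minimizing the empirical UAL risk is a linear program of polynomial size. For the absolute loss, the scores form an antisymmetric matrix $w$, and
$$\mathrm{UAL}^{\rm ord}(w,y)=\max_{j\in[k]}\Big[\tfrac12|y-j|+w_{yj}\Big].$$

## 4. Theoretical Guarantees

### 4.1 Fisher Consistency

**Theorem 6.** *Let $S$ be a convex bound such that for each prediction $i$ there is $u_i$ with $S(u_i,y)\le L_{iy}$ for all $y$. Then, for every measurable score function $u$, the canonical decoder satisfies*
$$R_P(\mathrm{dec}\circ u)-R^*(P)\ \le\ \mathbb E\,S(u(X),Y)-\inf_{u'}\mathbb E\,S(u'(X),Y).$$
*Both AL and UAL satisfy the hypothesis, for every $L$.*

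**Proof.** We have $R_P(\mathrm{dec}\circ u)\le\mathbb E\,S(u(X),Y)$. The infimum is at most $R^*(P)$, since we may take $u'(x)=u_i$ wherever the Bayes predictor chooses $i$. This proves the inequality.

For AL, take $f_y=-L_{iy}$ and use $H(q)\le(Lq)_i$. Theorem 4 transfers the hypothesis from AL to UAL. ∎

### 4.2 Optimality among Convex Methods

Theorem 5 compares upper bounds. We now compare actual risks.

Say that the law $P'$ of $(X',Y)$ *refines* $P$ if $(AX',Y)\sim P$ for some affine map $A$. Then $C(P')\le C(P)$ by Theorem 5.

A *convex cascade* fits affine maps $A_1,A_2,\dots$ in finitely many stages. Write $Z_t=(A_1X',\dots,A_tX')$. Stage $t$ chooses a minimizer $A_tx=\Theta x+b$, with finite objective value, of
$$\mathbb E\,S_t(\Theta X'+b,\,Y,\,Z_{t-1})+\lambda_t\|\Theta\|_F^2+\lambda_t'\|b\|^2,\qquad\lambda_t>0,\ \lambda'_t\ge0.$$
Here $S_t\ge0$ is measurable, convex in its first argument, and otherwise arbitrary. The prediction is any measurable function of all the scores. All of these choices may be tuned to $P'$. The definition covers one-versus-one methods, output codes, trees of SVMs, and boosting with ridge-regularized convex base learners.

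**Theorem 7.** *Fix $L$ and $P$.*

*(a) On every refinement $P'$ of $P$, we have $\mathrm{Risk}_{P'}(\mathrm{UAL})\le C(P)$.*

*(b) There is one refinement $P'$, with $2m$ features, on which every convex method and every convex cascade has risk at least $C(P)$.*

**Proof.** For (a), we have $\mathrm{Risk}_{P'}(\mathrm{UAL})\le C(P')\le C(P)$.

For (b), let $J$ be an optimal balanced grouping. Put
$$X'=(M,N),\qquad M=\mathbb E[X\mid J],\qquad N=X-M.$$
This refines $P$, and $\mathbb E[N\mid J,Y]=0$. Write $\Theta=(\Theta_1,\Theta_2)$ accordingly.

Suppose that $Z_{t-1}$ is a function of $J$. By Jensen's inequality conditional on $(J,Y)$, replacing $\Theta_2$ by $0$ does not increase the expected loss of stage $t$. It strictly decreases the penalty unless $\Theta_2=0$. So $Z_t$ is also a function of $J$. By induction the final prediction is a function of $J$, and its risk is at least $\mathbb E\,H(q^J)=C(P)$.

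For a convex method, the same replacement turns any minimizing sequence into one whose scores are functions of $J$. ∎

### 4.3 Optimality among Efficient Learners

We now allow arbitrary algorithms, and hide the relevant features among many others. Fix a finitely supported $P$ and $\eta>0$. For $B\ge1$ and $N\ge2$, let $\mathcal P_\eta(B,N)$ consist of the laws of $(X',Y)$ on $[-1,1]^N\times[k]$ with the following property. There are a matrix $\Gamma$ and a random vector $\tilde X$, with values in the support of $X$, such that
$$\sum_{i,j}|\Gamma_{ij}|\le B,\qquad\|\Gamma X'-\tilde X\|_\infty\le\eta\ \text{ almost surely},\qquad d_{\rm TV}\big(\mathrm{law}(\tilde X,Y),P\big)\le\eta .$$
The learner knows $P$, $\eta$ and $B$, but not $\Gamma$.

We use the $k$-part bipartite planted clique conjecture of Brennan and Bresler (2020, Conjecture 2.3). As is usual for such reductions, we allow real arithmetic and Gaussian sampling.

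**Assumption 8.** Take an $n_1\times n_2$ matrix of independent fair bits whose rows are divided into $k_1$ known parts of equal size. In the *planted* case, choose one uniform row from each part and a uniform set of $k_2$ columns, and set this submatrix to one. Suppose that $n_1$ and $n_2$ are polynomially related, $k_1=o(\sqrt{n_1})$ and $k_2=o(\sqrt{n_2})$. Then no polynomial-time test distinguishes the planted case from the unplanted case with error tending to zero.

**Theorem 9.** *Fix $L$, a finitely supported $P$, and $\varepsilon>0$. The following hold for all sufficiently small $\eta>0$, with constants depending on $L$, $P$ and $\varepsilon$.*

*(a) With $O(B^2\log N)$ examples, minimizing the empirical UAL risk over an $\ell_1$ ball gives expected risk at most $C(P)+\varepsilon$ on $\mathcal P_\eta(B,N)$, in polynomial time. Without a time limit, the same number of examples gives $R^*(P)+\varepsilon$.*

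*(b) Under Assumption 8, for every $\delta>0$, no learner that uses at most $B^{4-\delta}$ examples and $\mathrm{poly}(B)$ time has expected risk at most $C(P)-\varepsilon$ on $\mathcal P_\eta(B,N)$ for all large integers $B$ and all $N\le B^{10}$. The learner may output any predictor that can be evaluated in polynomial time.*

**Proof of (a).** Choose $A$ with $\mathbb E\,\mathrm{UAL}(AX,Y)\le C(P)+\varepsilon/3$. The coefficients of $A\circ\Gamma$ have $\ell_1$ norm $O(B)$. Since UAL is Lipschitz, the UAL risk of $A\circ\Gamma$ is at most $C(P)+\varepsilon/3+O(\eta)$.

For functions $\ell_i$ that are $1$-Lipschitz in the Euclidean norm, and independent random signs $\sigma$, the vector contraction inequality (Maurer, 2016) states that
$$\mathbb E\sup_f\sum_i\sigma_i\ell_i(f(x_i))\le\sqrt2\,\mathbb E\sup_f\sum_{i,j}\sigma_{ij}f_j(x_i).$$
For affine maps in an $\ell_1$ ball of radius $O(B)$, the right side is $O(B\sqrt{n\log N})$. So empirical minimization over this ball, which is a linear program, has expected excess surrogate risk $O(B\sqrt{\log N/n})$.

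For the second claim, fix a Lipschitz $h:\mathbb R^m\to\Delta_l$ that is Bayes optimal on the support of $X$. Minimize the empirical risk of $h(\Gamma x')$ over $\Gamma$, and apply the same bound.

**Proof of (b).** We turn such a learner into a planted clique test, in five steps.

*Step 1: parameters.* Let $J$ be an optimal balanced grouping, and put $M_j=\mathbb E[X\mid J=j]$. Given $(J,Y)=(j,y)$, the vector $X$ has mean $M_j$. So for a large enough fixed prime $\rho$, there are maps $\xi_{j,y}:\mathbb F_\rho\to\operatorname{supp}X$ with two properties:

- On a uniform argument, the law of $\xi_{j,y}$ is within $\eta/2$ in total variation of the law of $X$ given $(j,y)$.
- Its mean $M_{j,y}$ satisfies $\|M_{j,y}-M_j\|_\infty\le\eta/3$.

Put $\psi_{j,y}=\xi_{j,y}-M_{j,y}$, which sums to zero over $\mathbb F_\rho$. Let $R\ge1$ bound the Euclidean norms of all its values.

Let $t=\rho^e$ with $e\to\infty$. Take $k_1=\lfloor t/\ln t\rfloor$ parts of $t$ rows each, and take $n_2=t^5$ and $k_2=t^2$. These parameters satisfy Assumption 8. Index the rows of each part by $\mathbb F_\rho^e$. In the planted case, let $u_i$ be the planted row of part $i$, and let $K$ be the set of planted columns.

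*Step 2: Gaussian entries.* Let $\varphi_\tau$ be the $N(\tau,1)$ density, with $\tau=c/\sqrt{\ln t}$. Replace each one by a sample from $\varphi_\tau$. Replace each zero by a sample from the density proportional to $(2\varphi_0-\varphi_\tau)_+$, obtained by rejection sampling.

We have $\varphi_\tau(z)\le2\varphi_0(z)$ for $z\le(\ln2)/\tau$. So for a small constant $c$, a fair bit is mapped to within $O(t^{-10})$ of $N(0,1)$ in total variation. There are at most $t^7$ entries. Up to total variation $o(1)$, part $i$ therefore becomes a $t\times n_2$ matrix $G_i$ of independent standard Gaussians, to which $\tau e_{u_i}\mathbf 1_K^\top$ is added in the planted case.

*Step 3: a pool of examples.* Fix $(t-1)/(\rho-1)$ pairwise linearly independent vectors $b\in\mathbb F_\rho^e$. For each pair $(i,b)$, draw an independent copy of $(J,Y)$. Let $\Psi_{i,b}$ be the $m\times t$ matrix whose column $u$ is $\psi_{J,Y}(b\cdot u)/(R\sqrt t)$. Its Frobenius norm is at most one. Using a fresh $m\times n_2$ standard Gaussian matrix $G'_{i,b}$, form
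$$Z_{i,b}=\Psi_{i,b}G_i+(I-\Psi_{i,b}\Psi_{i,b}^\top)^{1/2}G'_{i,b}.$$

For $b\ne b'$ and uniform $u$, the pair $(b\cdot u,b'\cdot u)$ is uniform on $\mathbb F_\rho^2$. Hence $\Psi_{i,b}\Psi_{i,b'}^\top=0$. Condition on all the pairs $(J,Y)$ and on the planted positions. Then all entries of all the $Z_{i,b}$ are independent Gaussians of variance one. Their means are zero, except that in the planted case each column in $K$ has mean
$$\frac{\tau\,\psi_{J,Y}(b\cdot u_i)}{R\sqrt t}.$$

Example $(i,b)$ has features $X'=(\operatorname{sign}Z_{i,b},\,e_J)$ and label $Y$. Let $P'$ be the uniform distribution on this pool of $n_0=\Theta(t^2/\ln t)$ examples.

*Step 4: in the planted case, $P'\in\mathcal P_\eta(B,N)$ with probability $1-o(1)$.* Put $\beta=\sqrt{\pi/2}\,R\sqrt t/\tau$, and define
$$\Gamma X'=M_J+\frac{\beta}{k_2}\sum_{v\in K}\operatorname{sign}(Z_{i,b})_{\cdot,v},\qquad\tilde X=\xi_{J,Y}(b\cdot u_i).$$
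We may take $B=\lceil m\beta+\sum_j\|M_j\|_1\rceil=\Theta(\sqrt{t\ln t})$. Then $N=mt^5+O(1)\le B^{10}$ for large $t$, and $n_0=B^{4-o(1)}$.

For $g\sim N(0,1)$ we have $\mathbb E\operatorname{sign}(g+z)=\sqrt{2/\pi}\,z+O(|z|^3)$. So the conditional mean of $\Gamma X'$ is $\tilde X+M_J-M_{J,Y}+o(1)$. By Hoeffding's inequality, a coordinate deviates from its mean by more than $\eta/3$ with probability $\exp(-\Omega(t/\ln t))$. A union bound gives $\|\Gamma X'-\tilde X\|_\infty\le\eta$ throughout the pool.

The triples $(J,Y,b\cdot u_i)$ are pairwise independent across the pool. In each triple, the last entry is uniform and independent of the first two. By Chebyshev's inequality, the empirical law of $(\tilde X,Y)$ is within $\eta$ of $P$ with probability $1-o(1)$.

*Step 5: the test.* Run the learner on examples drawn with replacement from the pool, and compute the risk of its output on $P'$. Repeat this $\lceil\ln t\rceil$ times. Declare "planted" if some run has risk at most $C(P)-\varepsilon/2$.

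In the planted case, Step 4 and Markov's inequality show that each run succeeds with probability bounded away from zero, independently given the pool. The test is therefore correct with probability $1-o(1)$.

In the unplanted case, the signs are independent of all the pairs $(J,Y)$. A run sees at most $B^{4-\delta}=o(n_0)$ examples. Condition on all feature vectors, on the examples it sees, and on its coins. The remaining labels are then independent, with laws $q^J$, so each has expected loss at least $H(q^J)$. Apply Hoeffding's inequality to these losses, and then to the pool average of $H(q^J)$. The run has risk at least $C(P)-\varepsilon/4$, except with probability $e^{-\Omega(n_0)}$. So the test is again correct with probability $1-o(1)$, which contradicts Assumption 8. ∎

The exponent $4$ cannot be raised in general. Take two equally likely classes under the zero-one loss, with $X=0$ in one class and $X$ uniform on $\{\pm1\}$ in the other. Then $C(P)=\frac12$, whereas the law of $(X^2,Y)$ has value $0$. Applying part (a) to the pairwise products of the features gives risk $\varepsilon$ from $O(B^4\log N)$ examples.

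### 4.4 Uniqueness and Dimension

We next show that no score of UAL can be removed. The first lemma says that every extreme point is active somewhere. The second says that a method with few scores must ignore some feature.

**Lemma 10.** *For each $q\in V$ there is $w^q\in\mathcal W_V$ such that $\mathrm{UAL}(w,y)=H(q)+w_{q,y}$ for all $w$ near $w^q$ and all $y\in\operatorname{supp}q$.*

**Proof.** The vertex $(q,H(q))$ is the unique maximizer of some linear functional on the polyhedron. The coefficient of $v$ in this functional must be positive. After normalizing, we obtain $z\in\mathbb R^k$ with $z^\top q=H(q)$ and $z^\top q'>H(q')$ for all other $q'\in V$.

Put $w^q_{q',y}=z_y-z^\top q'$. Then $H(q')+w^q_{q',y}$ equals $z_y$ when $q'=q$, and is strictly smaller otherwise. ∎

For finite $Q\subset\Delta_k$ and $c\in\mathcal W_Q$, define a distribution $P_{Q,c}$ as follows. Draw $I$ uniformly from $Q$, draw $Y\sim I$, and set $X=(e_I,c_{I,Y})\in\mathbb R^{|Q|+1}$.

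**Lemma 11.** *Let $S$ be a convex method, with vectors $g_{q,y}$ as in Lemma 3. If*
$$\sum_{q\in Q}\sum_yq_y\,c_{q,y}\,g_{q,y}=0, \tag{2}$$
*then $\mathrm{Risk}_{P_{Q,c}}(S)\ge\mathbb E\,H(I)$.*

**Proof.** The affine scores on $P_{Q,c}$ are exactly those of the form $u_I+c_{I,Y}v$, with arbitrary $u_q,v\in\mathbb R^d$. By Lemma 3 and (2),
$$\mathbb E\,S(u_I+c_{I,Y}v,Y)\ \ge\ \mathbb E\,a_{I,Y}(u_I)+\mathbb E[c_{I,Y}\,g_{I,Y}]^\top v\ =\ \mathbb E\,\sigma_I .$$
This lower bound is approached with $v=0$. Along such a minimizing sequence the predictions depend only on $I$, so their risk is at least $\mathbb E\,H(I)$. ∎

**Theorem 12.** *Fix any loss matrix $L$.*

*(a) If a convex method satisfies $\mathrm{Risk}_P(S)\le C(P)$ for every finitely supported $P$, then its dimension is at least $D(L)$.*

*(b) Suppose that a convex bound $S$ can replace UAL in Theorem 4. Then $S(Aw,y)=\mathrm{UAL}(w,y)$ for an injective affine map $A$. In particular, UAL is the only such bound of dimension $D(L)$, up to an affine isomorphism.*

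**Proof.** (a) If $d<D(L)$, then (2) with $Q=V$ has a nonzero solution $c\in\mathcal W_V$. On $P_{V,c}$, the method has risk at least $\mathbb E\,H(I)$.

Give UAL the scores $w^I-\gamma\,c_{I,Y}\,c$, which are affine in $X$. For small $\gamma>0$, Lemma 10 gives
$$C(P_{V,c})\le\mathbb E\big[H(I)+w^I_{I,Y}-\gamma c_{I,Y}^2\big]=\mathbb E\,H(I)-\gamma\,\mathbb E\,c_{I,Y}^2<\mathbb E\,H(I).$$

(b) By hypothesis and Theorem 4, there are affine maps $A$ and $A'$ with
$$\mathrm{UAL}(A'Aw,y)\le S(Aw,y)\le\mathrm{UAL}(w,y).$$
Fix $q\in V$. For $w$ near $w^q$, this gives $(A'Aw)_{q,y}\le w_{q,y}$ for all $y\in\operatorname{supp}q$. Both sides have $q$-average zero, so they are equal. Affine functions that agree on an open set agree everywhere. Hence $A'A$ is the identity, and both inequalities above are equalities. ∎

### 4.5 Generalization Guarantee

The next bound needs no constraint on the norms of the features or of the parameters. The choice $Q=V$, $\kappa=1$, $\gamma=0$ gives the guarantee for UAL.

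**Theorem 13.** *Let $L$ have entries in $[0,1]$. Suppose that $\kappa U_Q+\gamma$ is a convex bound of dimension $d$, where $\kappa\ge1$ and $\gamma\ge0$. Let $\hat A$ minimize the empirical $U_Q$ risk on $n$ independent examples. Then*
$$\mathbb E\,R_P(\mathrm{dec}\circ\hat A)\le\kappa\,C(P)+\gamma+\sqrt{\frac{8d(m+1)\ln(n|Q|+1)}n}.$$

**Proof.** Put $F_A(x,y)=\min\{1,\kappa U_Q(Ax,y)+\gamma\}$. This function bounds the loss of the decoder.

Fix $\tau\in[0,1)$. The set of sample points with $F_A>\tau$ is determined by which of at most $n|Q|$ affine functions of $d(m+1)$ parameters are positive. By Sauer's lemma, there are at most $(n|Q|+1)^{d(m+1)}$ such sets.

Apply symmetrization and Massart's finite class lemma, and integrate over $\tau$. This bounds $\mathbb E\sup_A(\mathbb E_PF_A-\mathbb E_nF_A)$ by the square root in the statement, where $\mathbb E_n$ is the sample average. Finally,
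$$\mathbb E\,\mathbb E_nF_{\hat A}\le\kappa\,\mathrm{val}_P(U_Q)+\gamma\le\kappa\,C(P)+\gamma$$
by Theorem 5. ∎

## 5. Approximation with Many Classes

Since $D(L)$ can be exponential in $k$, we ask how closely $C(P)$ can be approached with fewer scores or fewer examples.

### 5.1 Lower Bounds from Packings

For $s>r\ge1$, an *$(s,r)$-packing* is a family $\mathcal F$ of $s$-subsets of $[k]$, any two of which share at most $r$ labels. If $k\ge2s^2$, there is one with
$$|\mathcal F|\ge(k/2s)^{r+1}. \tag{3}$$
This is the Reed–Solomon construction. Choose a prime $\rho\in[k/2s,k/s]$, identify $s\rho$ of the labels with $[s]\times\mathbb F_\rho$, and take the graphs of the polynomials of degree at most $r$.

Define
$$h_{\mathcal F}=\min_{T\in\mathcal F}H(\mathrm{unif}_T),\qquad h_r=\max\{H(q):|\operatorname{supp}q|\le r\}.$$

**Lemma 14.** *Let $\mathcal F$ be an $(s,r)$-packing.*

*(a) For every convex method of dimension $d<|\mathcal F|$, there is $P$ with $C(P)\le h_r$ and $\mathrm{Risk}_P(S)\ge h_{\mathcal F}$.*

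*(b) Let $m>2s$. For every learner that uses $n$ examples, there is $P$ on $\mathbb R^m\times[k]$ with $C(P)\le h_r$ on which its expected risk is at least*
$$\Big(1-\frac n{(m-2s)|\mathcal F|}\Big)h_{\mathcal F}.$$

**Proof.** (a) Identify each $T$ with $\mathrm{unif}_T$, and define the subspace
$$G_T=\Big\{\sum_{y\in T}c_yg_{T,y}:\sum_{y\in T}c_y=0\Big\}\subseteq\mathbb R^d.$$
As long as some $G_T$ is not contained in the sum of the other remaining subspaces, delete that $T$. Each deletion lowers the dimension of the total sum. So there are at most $d$ deletions, and a nonempty family $Q$ remains.

For this family, any one block $c_T$ with zero sum extends to a solution of (2). The solution space therefore lies in none of the finitely many hyperplanes $\{c_{T,y}=c_{T,y'}\}$ with $y\ne y'$. Choose a solution $c$ outside all of them. Lemma 11 gives the bound on the risk under $P=P_{Q,c}$.

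Now consider a group in a balanced grouping of $P$, and let $Y_0$ be the set of labels that occur in it. Balance in the coordinates $e_I$ means that $I$ and $Y$ are independent within the group. So every $T$ that occurs in the group contains $Y_0$. If $|Y_0|>r$, only one $T$ can occur. Balance in the last coordinate then makes $c_{T,y}$ constant on $Y_0$, which is impossible. Every group thus has at most $r$ labels, and $C(P)\le h_r$.

(b) Let $x_T\in\mathbb R^{2s}$ list the non-leading coefficients of the monic polynomial $\prod_{j\in T}(z-j)^2$. Evaluation at $z=y$ is an affine function $\ell_y$ of these coefficients. It satisfies $\ell_y(x_T)\ge0$, with equality exactly when $y\in T$.

Let $X$ be uniform on the points $(x_T,e_i)$, for $T\in\mathcal F$ and $i\in[m-2s]$. Give each point one fixed label from its set $T$.

If a label $y$ occurs in a group $j$ of a balanced grouping, then
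$$\mathbb E[\ell_y\mid J=j]=\mathbb E[\ell_y\mid J=j,Y=y]=0.$$
So every $T$ that occurs in the group contains $y$. A group with more than $r$ labels therefore involves only one $T$. The points with that $T$ are affinely independent and each has one label, so different classes cannot have the same mean. Hence $C(P)\le h_r$ for every labeling.

Finally, choose the labels independently and uniformly from their sets. A test point is absent from the sample with probability at least $1-n/((m-2s)|\mathcal F|)$. In that event its label is uniform on $T$ and independent of the sample. Averaging over labelings proves the claim. ∎

### 5.2 Multiclass Zero-One Classification

For $r\ge2$, put $\kappa=r/(r-1)$ and $H_T=1-1/|T|$. Let $Q_r$ consist of the uniform distributions on at most $r$ labels. We untie only these extreme points, and combine them with AL through one extra score $\tau\in\mathbb R$:
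$$S_r\big((w,f,\tau),y\big)=\kappa\max_{T\ni y,\ |T|\le r}\big[\tau H_T+w_{T,y}\big]+\max_{T\ne\emptyset}\Big[(1-\tau)H_T+\frac1{|T|}\sum_{j\in T}f_j-f_y\Big].$$
Here $w\in\mathcal W_{Q_r}$ and $f\in\mathbb R^k$. As for AL, the second maximum is computed by sorting $f$.

**Theorem 15.** *Consider the zero-one loss.*

*(a) For fixed $r\ge2$, $S_r$ is a Fisher consistent convex bound of dimension at most $2k^r$, and*
$$\mathrm{Risk}_P(S_r)\le\frac r{r-1}\,C(P)\qquad\text{for every }P.$$
*Expected risk $\frac r{r-1}C(P)+\varepsilon$ is attained by a linear program with $\tilde O(mk^r/\varepsilon^2)$ examples.*

*(b) For all $r\ge1$ and $\delta\in(0,1)$ there is $c>0$ such that the following holds for $k,m\ge1/c$. Take any convex method of dimension at most $ck^{r+1}$, or any learner on $\mathbb R^m$ that uses at most $cmk^{r+1}$ examples. Then it has (expected) risk at least $1-\delta$ on some $P$ with $C(P)\le1-1/r$.*

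**Proof.** (a) The function $S_r$ is convex. Both of its terms are nonnegative, as the choice $T=\{y\}$ shows.

Fix $T$ and average over $y\in T$. The second term has average at least $(1-\tau)H_T$. The first term has average at least $\tau H_T$, by the following cases.

1. If $\tau\le0$, this follows from nonnegativity.
2. If $\tau>0$ and $|T|\le r$, the average is at least $\kappa\tau H_T$.
3. If $\tau>0$ and $|T|>r$, averaging over the $r$-subsets of $T$ gives at least $\kappa\tau(1-1/r)=\tau$.

So $S_r$ is a convex bound by (1).

At $\tau=0$ and $w=0$ it equals AL, so Theorem 6 gives consistency. At $\tau=1$ and $f=0$ it equals $\kappa U_{Q_r}$, so Theorem 5 gives $\mathrm{val}_P(S_r)\le\kappa C(P)$. Its dimension is
$$\sum_{j=2}^r(j-1)\binom kj+k+1\le2k^r .$$
The sample bound is Theorem 13 applied to $\kappa U_{Q_r}$.

(b) Apply Lemma 14 to the packing (3) with $s=\max\{r+1,\lceil2/\delta\rceil\}$. Here $h_r=1-1/r$ and $h_{\mathcal F}\ge1-\delta/2$. For small enough $c$, we have $d<|\mathcal F|$ and $n\le\frac\delta2(m-2s)|\mathcal F|$. ∎

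Thus, for $r\ge2$ and $2k^r\le d=o(k^{r+1})$, the best ratio to $C(P)$ attainable in dimension $d$ tends to $r/(r-1)$.

The case $r=1$ applies to the surrogates in common use. Choose $s$ just below $\sqrt k/2$ in (3). Then every convex method with at most $k$ scores has risk $1-O(k^{-1/2})$ on some distribution where both UAL and $S_2$ have risk zero. This includes AL, softmax cross-entropy and the standard multiclass SVMs, with any decoder.

### 5.3 General Multiclass Loss

For the zero-one loss, any fixed additive accuracy costs polynomially many scores. For general losses the cost is quasi-polynomial.

**Theorem 16.** *Fix $0<\varepsilon\le1/10$, and let $k$ be large enough in terms of $\varepsilon$. The constants below are absolute.*

*(a) Every $L\in[0,1]^{k\times k}$ has a convex bound of dimension $\exp O(\varepsilon^{-2}\ln^2k)$ with $\mathrm{Risk}_P\le C(P)+\varepsilon$ for all $P$.*

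*(b) There is $L\in\{0,1\}^{k\times k}$ for which every convex method with this guarantee has dimension $\exp\Omega(\varepsilon^{-2}\ln^2k)$. For $m\ge k$, every learner with expected risk at most $C(P)+\varepsilon$ for all $P$ needs $m\exp\Omega(\varepsilon^{-2}\ln^2k)$ examples.*

**Proof.** (a) Let $Q$ consist of the empirical distributions of $t=\lceil\ln k/(2\varepsilon^2)\rceil$ labels. Then $U_Q$ has dimension at most $k^{t+1}$. Given $q\in\Delta_k$, let $\hat q$ be the empirical distribution of $t$ draws from $q$. Hoeffding's maximal inequality over the $k$ rows gives $\mathbb E\,H(\hat q)\ge H(q)-\varepsilon$. Hence
$$\sum_yq_yU_Q(w,y)=\mathbb E\sum_y\hat q_yU_Q(w,y)\ge\mathbb E\,H(\hat q)\ge H(q)-\varepsilon .$$
So $U_Q+\varepsilon$ is a convex bound, and its value is at most $C(P)+\varepsilon$.

(b) Fill $L$ with independent fair bits. Put
$$r=\Big\lfloor\frac{\ln k}{400\varepsilon^2}\Big\rfloor,\qquad s=\Big\lceil\frac{2\ln k}{\varepsilon^2}\Big\rceil .$$

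Fix a set of $r$ labels. Call a row *good* if it has at most $(\frac12-4\varepsilon)r$ ones on this set. We use the bounds
$$\binom rj2^{-r}\ge\frac{e^{-r\,\mathrm{KL}(j/r\,\|\,1/2)}}{r+1},\qquad\mathrm{KL}\big(\tfrac12-x\,\big\|\,\tfrac12\big)\le4x^2,$$
with $j=\lfloor(\frac12-4\varepsilon)r\rfloor$, for which $x\le5\varepsilon$. They show that a row is good with probability at least $e^{-100\varepsilon^2r}/(r+1)\ge k^{-1/2}$. So there are at least $\sqrt k/2$ good rows, except with probability $e^{-\sqrt k/8}$.

Condition on which rows are good. These rows are independent, and by symmetry each of their $r$ entries has mean at most $\frac12-4\varepsilon$. Their uniform mixture therefore has loss at most $\frac12-3\varepsilon$ on all $r$ labels, except with probability $re^{-\varepsilon^2\sqrt k}$. A union bound over at most $k^r$ label sets gives $h_r\le\frac12-3\varepsilon$ with probability $1-o(1)$.

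For a fixed $s$-set $T$, Hoeffding's inequality gives
$$\Pr\big[H(\mathrm{unif}_T)<\tfrac12-\varepsilon\big]\le ke^{-2\varepsilon^2s}\le k^{-3}.$$
Delete such sets from the packing (3). With probability $1-o(1)$, at least half of it remains. For some $L$ we thus obtain a packing of size $\exp\Omega(\varepsilon^{-2}\ln^2k)$ with $h_{\mathcal F}-h_r\ge2\varepsilon$. Both claims follow from Lemma 14. ∎

## 6. Conclusions

Every finite loss matrix has a tightest convex bound, which is unique in its minimal dimension. It is obtained by untying the extreme points of the adversarial prediction game. Its value $C(P)$ is the exact minimax risk of convex methods. Under a planted clique conjecture, it is also the exact limit for efficient learners between about $B^2$ and $B^4$ examples. The bound has polynomial size for the ordinal and abstention losses. For the zero-one loss it has exponential size, and each fixed polynomial budget has a sharp approximation ratio.

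Two questions remain. We do not know whether Theorem 9 follows from the ordinary planted clique conjecture. We have also not tested the new losses empirically. The pairwise losses $\mathrm{UAL}^{\rm ord}$ and $S_2$ are natural first candidates, since they have about as many parameters as a one-versus-one SVM.

## References

- M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz and S. Taherijam. Omniprediction with the minimum number of linear scores. arXiv:2611.30625, 2026.
- S. Ben-David, D. Loker, N. Srebro and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. *ICML*, 2012.
- K. Bennett and E. Bredensteiner. Duality and geometry in SVM classifiers. *ICML*, 2000.
- M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020. arXiv:2005.08099.
- A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.
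- A. Daniely, N. Linial and S. Shalev-Shwartz. From average case complexity to improper learning complexity. *STOC*, 2014.
- A. Daniely, S. Sabato and S. Shalev-Shwartz. Multiclass learning approaches: a theoretical comparison with implications. *NeurIPS*, 2012.
- Ü. Doğan, T. Glasmachers and C. Igel. A unified view on multi-class support vector classification. *JMLR*, 2016.
- J. Duchi, K. Khosravi and F. Ruan. Multiclass classification, information, divergence and surrogate risk. *Annals of Statistics*, 2018.
- F. Farnia and D. Tse. A minimax approach to supervised learning. *NeurIPS*, 2016.
- R. Fathony, K. Asif, A. Liu, M. A. Bashiri, W. Xing, S. Behpour, X. Zhang and B. D. Ziebart. Consistent robust adversarial prediction for general multiclass classification. arXiv:1812.07526, 2018.
- J. Finocchiaro, R. Frongillo and B. Waggoner. An embedding framework for the design and analysis of consistent polyhedral surrogates. *JMLR*, 2024.
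- N. García Trillos, M. Jacobs and J. Kim. The multimarginal optimal transport formulation of adversarial multiclass classification. *JMLR*, 2023.
- P. Gopalan, A. Kalai, O. Reingold, V. Sharan and U. Wieder. Omnipredictors. *ITCS*, 2022.
- P. Gopalan, M. Prabhakaran and P. Tankala. Universal hardness from masking channels. arXiv:2611.05296, 2026.
- Y. Lee, Y. Lin and G. Wahba. Multicategory support vector machines. *JASA*, 2004.
- P. Long and R. Servedio. Learning large-margin halfspaces with more malicious noise. *NeurIPS*, 2011.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- A. Nowak-Vila, A. Rudi and F. Bach. On the consistency of max-margin losses. *AISTATS*, 2022.
- H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.
- M. Reid and R. Williamson. Composite binary losses. *JMLR*, 2010.
- J. Rivkin, P. Okoroafor and M. P. Kim. The sample complexity of multi-class omniprediction. arXiv:2612.32399, 2026.
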